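# Identifying the connectivity of a species network from gene tree quartets: trek separation under the coalescent model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that under the network multi-species coalescent model, on a binary network of any level with generic numerical parameters, quartet concordance factors determine the least number of ancestral populations needed to trek-separate two sets of taxa. This number equals a rank of an array of concordance factor differences, and it bounds that rank at every parameter value. For disjoint sets, one gene per taxon suffices. Rank one recovers the tree of blobs. In a tree-child network the rank gives the size of a minimum edge cut for every bipartition of the taxa. In a network without stacked hybrid nodes or parallel edges it gives the blocks, circular order and hybrid block of every ring of at least six subnetworks. We also identify the ancestry proportions of suitably sampled edges in any binary network with an outgroup.

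## 1 Introduction

Gene flow between species is common, and histories that include it are described by phylogenetic networks. Gene trees on a network disagree for two reasons: lineages may take different routes, and they may fail to coalesce in the first population they share. The *network multi-species coalescent* (NMSC) model [11, 19] accounts for both. Inference methods such as SNaQ [17] and NANUQ [4] summarize gene trees by their *quartet concordance factors*, the probabilities of the three unrooted topologies on each set of four taxa.

Baños [6] proved that these probabilities generically identify a level-1 network up to its small cycles. In particular, they identify the cycles of size at least 4 and the hybrid nodes of cycles of size at least 5. Later work treated numerical parameters and 3-cycles [2], and studied the additional information in quintets [7]. Beyond level 1, galled tree-child networks with sufficiently large cycles are identifiable within that class [1]. For networks without anomalous quartets, there are also results on circular orders of outer-labeled planar blobs [14] and on a class of level-2 networks [10]. See [16] for a survey.

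All of these results assume in advance that the true network belongs to a restricted class. The exception is the theorem of Allman, Baños, Mitchell and Rhodes [3] that the *tree of blobs*, which records the cut edges, is generically identifiable for every binary network. To our knowledge, it is the only topological feature known to be identifiable from quartets in that generality. We therefore study the question: given the concordance factors of an arbitrary binary network, what can be determined about its connectivity beyond single cut edges?

The answer is expressed through *treks*. These were borrowed in [6] from the theory of Gaussian graphical models in order to define induced subnetworks. In that theory, Sullivant, Talaska and Draisma [18] proved that the generic rank of a covariance submatrix is the size of a smallest trek separator. The population genetic methods qpWave and qpAdm [13, 9] similarly use matrices of $f_4$-statistics [12] to bound the number of streams of ancestry and to estimate their proportions. Both rest on the fact that a covariance matrix is a sum of rank-one terms, one for each source of variance. Concordance factors have no such form, since they come from four interacting lineages.

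The main result of this work, Theorem 7 of Section 6, is that an exact trek separation theorem nevertheless holds under the coalescent. For sets of taxa $A$ and $B$, form the array
$$R(a,a',b,b')=CF_{ab|a'b'}-CF_{ab'|a'b},\qquad a,a'\in A,\quad b,b'\in B.$$
We define a rank $\operatorname{rk}(A,B)$ of this array. If $\tau(A,B)$ is the size of a smallest trek separator, then on every binary network
$$\operatorname{rk}(A,B)\le\tau(A,B),$$
with equality for generic numerical parameters. The inequality is proved by moving signed combinations of lineages up the network, where antisymmetry cancels their interactions. Equality is proved by a rescaled short-edge limit, in which the array becomes the array of $2\times2$ minors of a single matrix.

The case of rank one gives the theorem of [3]. Rank two gives a version of the cycle theorem of [6], for cycles of size at least 6, in which the level-1 hypothesis is replaced by the absence of stacked hybrid nodes and parallel edges (Theorem 11). For tree-child networks, galled or not, the rank gives the minimum cut size of every bipartition (Theorem 9). We do not claim that these ranks determine the whole network, and we do not study their estimation from finite samples.

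The outline is as follows. Section 2 gives definitions and Section 3 relates separators to edge cuts. Section 4 describes the model and defines the rank. Section 5 contains the two computations from which the main theorem is proved in Section 6. Section 7 identifies cuts and cycles, and Section 8 gives further results on ancestry proportions.

## 2 Phylogenetic networks

### 2.1 Rooted networks

**Definition 1.** A **network** $\mathcal N$ on a taxon set $X$ is a finite directed acyclic graph, possibly with parallel edges, whose nodes are:

1. a single root, of indegree 0 and outdegree 2;
2. leaves, of indegree 1 and outdegree 0, bijectively labeled by $X$;
3. tree nodes, of indegree 1 and outdegree 2;
4. hybrid nodes, of indegree 2 and outdegree 1.

Thus all networks in this work are binary and rooted.

An edge is *hybrid* if its head is a hybrid node, and is a *tree edge* otherwise. We append a *root edge* $\rho$ entering the root, and write $E$ for the set of edges including $\rho$. Each taxon is identified with its pendant edge, so $X\subset E$.

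The **numerical parameters** are lengths $t_e>0$ for $e\ne\rho$, and hybridization parameters $\gamma_e\in(0,1)$ on hybrid edges, summing to 1 at each hybrid node. We set $t_\rho=\infty$, and $\gamma_e=1$ on tree edges and on $\rho$. A statement holds for **generic** parameters if it holds outside a set of measure zero, which may depend on $\mathcal N$.

An edge $g$ is a *child* of $e$, and $e$ is a *parent* of $g$, if the tail of $g$ is the head of $e$. A *path* is a sequence of edges, each a child of the one before. We say that $g\neq e$ is *below* $e$, and $e$ is *above* $g$, if some path leads from $e$ to $g$.

A network is **tree-child** if every non-leaf node has a child that is not hybrid. We call it **stack-free** if it has no parallel edges and no hybrid node has a hybrid child.

A **displayed tree** is obtained by keeping one entering edge at each hybrid node, then removing unlabeled leaves and suppressing nodes with one child. Making these choices independently with probabilities $\gamma_e$ gives a distribution on displayed trees.

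### 2.2 Treks

Throughout, $A$ and $B$ are nonempty subsets of $X$.

**Definition 2.** A **trek** from $A$ to $B$ is a pair $(P,Q)$ of paths with the same first edge, called the **top**, such that $P$ ends in $A$ and $Q$ ends in $B$. Treks $(P,Q)$ and $(P',Q')$ are **disjoint** if $P,P'$ share no edge and $Q,Q'$ share no edge. The **trek number** $\tau(A,B)$ is the largest number of pairwise disjoint treks from $A$ to $B$.

**Definition 3.** A pair $(C_A,C_B)$ of subsets of $E$ is a **separator** of $A$ and $B$ if, for every trek $(P,Q)$ from $A$ to $B$, either $P$ meets $C_A$ or $Q$ meets $C_B$. Its **size** is $|C_A|+|C_B|$.

These are the notions of [18], stated for edges because edges represent populations.

Given a pair $(C_A,C_B)$, let $E_A$ be the set of first edges of paths that end in $A$ and avoid $C_A$. Define $E_B$ likewise. The pair is a separator exactly when $E_A\cap E_B=\emptyset$.

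### 2.3 Cuts and blobs

In this subsection we ignore $\rho$ and the directions of edges.

For a bipartition $A|B$ of $X$, let $\kappa(A)$ be the least number of edges whose deletion disconnects $A$ from $B$. Equivalently, color the nodes with two colors so that $A$ receives one and $B$ the other. Then $\kappa(A)$ is the least possible number of bichromatic edges.

A **blob** is a maximal connected subgraph without a cut edge. Its **branches** are the nonempty taxon sets of the components left when its edges are deleted. The **tree of blobs** is the unrooted tree on $X$ whose splits are the bipartitions with $\kappa=1$. A blob with at least three branches corresponds to a node of this tree, and its branches can be read from that node.

## 3 Structure of separators

**Lemma 1.** *The trek number $\tau(A,B)$ is the least size of a separator of $A$ and $B$. Moreover, some family of $\tau(A,B)$ disjoint treks has $\rho$ as one of its tops.*

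*Proof.* Form a directed graph on two copies of $E$. Put arcs from children to parents in the first copy, from parents to children in the second, and from the first copy of each edge to its second. Treks are the directed paths from $A$ in the first copy to $B$ in the second. The first claim is therefore Menger's theorem, as in [18].

For the second, take a maximum family and a top $e$ that is below no other top. No edge above $e$ lies on a trek of the family. So both paths starting at $e$ may be extended up to $\rho$. $\square$

**Proposition 2.** *Let $A|B$ be a bipartition of $X$. Then $\tau(A,B)\le\kappa(A)$. Equality holds in each of the following cases:*

1. *$\tau(A,B)=1$;*
2. *$\tau(A,B)=2$ and $\mathcal N$ is stack-free;*
3. *$\mathcal N$ is tree-child.*

*Proof.* Given a coloring, put each bichromatic edge in $C_A$ or $C_B$ according to the color of its head. If the head of the top of a trek $(P,Q)$ has the color of $A$, then $Q$ meets $C_B$. Otherwise $P$ meets $C_A$. Hence $\tau\le\kappa$.

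Now take a separator of size $\tau(A,B)$. Let $V_A$ be the set of nodes from which a possibly empty path avoiding $C_A$ leads to a leaf of $A$, and define $V_B$ likewise.

We may assume $V_A\cap V_B=\emptyset$. Indeed, a node in both sets has distinct outgoing edges $g_1\in E_A$ and $g_2\in E_B$, and hence a single entering edge $g$. Since $g\notin E_A\cap E_B$, it lies in the separator, say in $C_A$. Replacing $g$ by $g_1$ in $C_A$ does not enlarge $E_A$, because $g_2\notin E_A$. Each such replacement moves a separator edge down, so the process ends.

Let $W$ be the set of remaining nodes and let $C=C_A\cup C_B$. Every edge that enters $V_A$ or $V_B$ from outside that set belongs to $C$.

*Cases 1 and 2.* By symmetry, assume that the root is not in $V_A$. If no edge goes from $V_A$ to $W$, then all edges between $V_A$ and its complement lie in $C$, and we are done.

Otherwise let $w\in W$ have a parent in $V_A$. A path from the root to that parent enters $V_A$ through some $c\in C$. Every path from $w$ to a leaf leaves $W$ through an edge of $C$, and that edge is below $c$. This is impossible in case 1. In case 2 it forces $C=\{c,d\}$ with $d$ below $c$, and every path from $w$ to a leaf uses $d$.

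The tail $z$ of $d$ then has outdegree 1, so it is hybrid. Suppose $w\ne z$, and choose a lowest node that is above $z$ and is equal to or below $w$. All its outgoing edges enter $z$, which contradicts stack-freeness. So $w=z$, and $z$ is the only node of $W$ with a parent in $V_A$.

Give $V_A$ one color and all other nodes except $z$ the other. Give $z$ the majority color of its three neighbors. At most one edge at $z$ is bichromatic, and $c$ is the only other edge that can be. Thus $\kappa(A)\le2$.

*Case 3.* For each non-leaf node choose an outgoing tree edge. The chosen edges divide $W$ into directed paths, which we call segments. Only the first node of a segment can be hybrid. Associate with a segment the edges entering its first node, of which there are at most two, and the chosen edge leaving its last node. This last edge has its head outside $W$, so it lies in $C$. It is different for different segments.

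Give $V_A$ and $V_B$ the two colors, and color the segments in a top-down order of their first nodes. When a segment is reached, the other ends of its associated edges are already colored. We give it a majority color among them, so at most one of those edges is bichromatic.

A bichromatic edge associated with no segment has its head in $V_A\cup V_B$, and so lies in $C$. Hence at most $|C|$ edges are bichromatic. $\square$

## 4 The network multi-species coalescent model and quartet concordance factors

Under the NMSC, gene lineages move up the network. A lineage at a hybrid node enters the edge $e$ with probability $\gamma_e$, independently of other lineages. Each pair of lineages in a common edge coalesces at rate 1.

Let $p_f(e)$ be the probability that a lineage starting at the bottom of the edge $f$ passes through $e$. We regard edges as the standard basis of $\mathbb R^E$, so that $\mathbb R^A\subseteq\mathbb R^X\subset\mathbb R^E$. For $u\in\mathbb R^X$ put $p_u(e)=\sum_xu_xp_x(e)$. Then $p_u(x)=u_x$ for $x\in X$, and
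$$p_u(e)=\gamma_e\sum_{g\text{ child of }e}p_u(g)\qquad(e\notin X).\tag{1}$$
A vector whose coordinates sum to zero is a **contrast**.

It is convenient to allow genes to be sampled on any edge. Sample four distinct genes $1,2,3,4$ at the bottoms of edges $f_1,f_2,f_3,f_4$, which need not be distinct. Let $CF_{ij|kl}$ be the probability that their unrooted gene tree is $ij|kl$, and set
$$R(f_1,f_2,f_3,f_4)=CF_{13|24}-CF_{14|23}.$$
Extend $R$ to a 4-linear form on $\mathbb R^E$. It is alternating in its first two arguments and in its last two, and it is unchanged when the two pairs are exchanged.

Call a total order $<$ on $E$ *upward* if each edge comes after all edges below it. The NMSC can be run edge by edge in such an order. Lineages move independently until the first coalescence, and that event determines the unrooted quartet, as observed in [6]. The quartet can therefore be generated as follows:

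1. Draw independent upward routes $\pi_1,\dots,\pi_4$ for the four genes.
2. For each pair $\{i,j\}$, place an independent rate-1 Poisson process on the edges common to $\pi_i$ and $\pi_j$.
3. Scan the edges in upward order, each from bottom to top. If the first point belongs to $\{i,j\}$, the quartet is $ij|kl$.

In particular, the entries of $R$ are polynomials in the $\gamma_e$ and the $\exp(-t_e)$.

**Definition 4.** The **concordance rank** of $A$ and $B$ is
$$\operatorname{rk}(A,B)=1+\min\,(\operatorname{codim}U+\operatorname{codim}V),$$
where the minimum is over subspaces $U\subseteq\mathbb R^A$ and $V\subseteq\mathbb R^B$ such that $R$ vanishes on $U\times U\times V\times V$.

This definition is modeled on the subspace description of slice rank [15]. It involves only the entries $R(a,a',b,b')$ with $a\ne a'$ and $b\ne b'$. If $A$ and $B$ are disjoint, the rank is thus a function of the ordinary concordance factors with one gene per taxon. Otherwise it requires two genes from each taxon of $A\cap B$.

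## 5 Computing concordance factor differences

### 5.1 Moving lineages up the network

Concordance factors can be computed by simplifying a network from the bottom [5, 6]. For the form $R$, one step of this kind is linear.

For $e\ne\rho$, let $M_e$ be the linear map of $\mathbb R^E$ that sends $e$ to $\sum_{f\text{ parent of }e}\gamma_f f$ and fixes all other edges. Fix an upward order. For $u\in\mathbb R^X$, let $u^e$ be the result of applying $M_g$ to $u$ for all $g<e$, in order. By (1) and induction,
$$
(u^e)_f=\begin{cases}0,& f<e,\\ u_f,& f\ge e,\ f\in X,\\ \gamma_f\displaystyle\sum_{g\text{ child of }f,\ g<e}p_u(g),& f\ge e,\ f\notin X.\end{cases}\tag{2}
$$
In particular, $(u^e)_e=p_u(e)$.

**Lemma 3.** *Let $u,u',v,v'\in\mathbb R^X$ and $e\in E$. Suppose that for every $g<e$, either $p_u(g)=p_{u'}(g)=0$ or $p_v(g)=p_{v'}(g)=0$. Then*
$$R(u,u',v,v')=R(u^e,u'^e,v^e,v'^e).$$

*Proof.* We show that each application of a map $M_g$ to all four vectors preserves the value of $R$. Just before it is applied, all four vectors vanish on the edges below $g$. By the hypothesis and symmetry, we may assume that the last two vanish at $g$.

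By multilinearity it suffices to consider edges $f_1,\dots,f_4$, none below $g$, with $f_3,f_4\ne g$. If neither $f_1$ nor $f_2$ is $g$, nothing changes. If exactly one of them is $g$, that lineage is alone in $g$. It passes to a parent edge $f$ with probability $\gamma_f$, so the value is preserved. If $f_1=f_2=g$, both values are zero because $R$ is alternating. $\square$

**Proposition 4.** *For all numerical parameters, $\operatorname{rk}(A,B)\le\tau(A,B)$.*

*Proof.* Take a separator $(C_A,C_B)$ of size $\tau(A,B)$. As $E_A\cap E_B=\emptyset$, we may assume by symmetry that $\rho\notin E_A$. Then every path from $\rho$ to $A$ meets $C_A$. So $C_A\ne\emptyset$, and every edge of $E_A$ is below an edge of $C_A$.

Let $c$ be the last edge of $C_A$ in an upward order. All edges of $E_A$ precede $c$. Define
$$U=\{u\in\mathbb R^A: p_u=0\text{ on }C_A\smallsetminus\{c\}\},\qquad V=\{v\in\mathbb R^B:p_v=0\text{ on }C_B\}.$$
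The codimensions of these spaces sum to at most $\tau(A,B)-1$.

An edge outside $E_A\cup C_A$ is not in $A$ and has no child in $E_A$. Hence (1) and induction give $p_u(g)=0$ for all $u\in U$ and all $g<c$ outside $E_A$. In the same way, $p_v(g)=0$ for all $v\in V$ and all $g$ outside $E_B$. Since $E_A$ and $E_B$ are disjoint, Lemma 3 applies with $e=c$ to any $u,u'\in U$ and $v,v'\in V$.

Every edge $f>c$ is outside $E_A\cup C_A$, so (2) gives $(u^c)_f=0$. Thus $u^c$ and $u'^c$ are both multiples of $c$. As $R$ is alternating,
$$R(u,u',v,v')=R(u^c,u'^c,v^c,v'^c)=0.\qquad\square$$

### 5.2 Short edges

Fix numerical parameters and define
$$G(u,v)=\sum_{e\ne\rho}t_e\,p_u(e)\,p_v(e).$$
The numbers $G(a-a',b-b')$ are the $f_4$-statistics of the admixture graph with drift lengths $t_e$ [12]. For a bilinear form $H$, write
$$\Lambda^2H(u,u',v,v')=H(u,v)H(u',v')-H(u,v')H(u',v).$$

Let $R_\varepsilon$ be the form $R$ after all edge lengths are multiplied by $\varepsilon>0$. Its first-order term in $\varepsilon$ vanishes whenever the first two arguments are contrasts. That term therefore cannot yield a lower bound greater than 2 on the rank. We instead rescale so that part of the second-order term survives.

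Choose $a_1\in A$ and $b_1\in B$. Let $S_\varepsilon$ be the automorphism of $\mathbb R^A$ that fixes $a_1$ and multiplies contrasts by $\varepsilon^{-1/2}$. Define $T_\varepsilon$ on $\mathbb R^B$ in the same way, using $b_1$. Let $H$ be the bilinear form on $\mathbb R^A\times\mathbb R^B$ such that, for contrasts $u$ and $v$,
$$H(a_1,b_1)=1,\qquad H(a_1,v)=H(u,b_1)=0,\qquad H(u,v)=-G(u,v).\tag{3}$$

**Proposition 5.** *For $u,u'\in\mathbb R^A$ and $v,v'\in\mathbb R^B$,*
$$\lim_{\varepsilon\to0}R_\varepsilon(S_\varepsilon u,S_\varepsilon u',T_\varepsilon v,T_\varepsilon v')=-\Lambda^2H(u,u',v,v').$$

*Proof.* Sample genes from taxa $x_1,\dots,x_4$ and condition on their routes. Lay the finite edges end to end in scanning order, with their unscaled lengths. For a pair $\alpha=\{i,j\}$, let $L_\alpha(s)$ be the length shared by $\pi_i$ and $\pi_j$ up to position $s$, and let $L_\alpha$ be its final value. Put
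$$\eta_{13}=\eta_{24}=1,\qquad \eta_{14}=\eta_{23}=-1,\qquad \eta_{12}=\eta_{34}=0.$$

If no point occurs before $\rho$, the three quartets are equally likely. So the conditional value of $R_\varepsilon$ is
$$\sum_\alpha\eta_\alpha\int\varepsilon\exp\Big(-\varepsilon\sum_\beta L_\beta(s)\Big)\,dL_\alpha(s)
=\varepsilon\sum_\alpha\eta_\alpha L_\alpha-\varepsilon^2\sum_{\alpha,\beta}\eta_\alpha\int L_\beta(s)\,dL_\alpha(s)+O(\varepsilon^3).$$

Consider the double sum. By the product rule, the terms in which $\alpha$ and $\beta$ are complementary add up to $L_{13}L_{24}-L_{14}L_{23}$. Every other term involves at most three routes. The expectation of such a term does not depend on one of the $x_i$, so its multilinear extension vanishes when that argument is a contrast.

The routes are independent, so $\mathbb E L_{ij}=G(x_i,x_j)$, and the lengths for complementary pairs are independent. Define the bilinear form $H_\varepsilon$ by $H_\varepsilon(x,y)=1-\varepsilon G(x,y)$ for taxa $x,y$. Averaging over the finitely many choices of routes gives
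$$R_\varepsilon=-\Lambda^2H_\varepsilon+\varepsilon^2F+O(\varepsilon^3),$$
where $F$ is a fixed 4-linear form that vanishes when all four arguments are contrasts.

Evaluate the rescaled form on bases consisting of $a_1$ or $b_1$ together with contrasts. A nonzero entry of $F$ receives at most three factors $\varepsilon^{-1/2}$, so the middle term is $O(\varepsilon^{1/2})$. The remainder receives at most four, so it is $O(\varepsilon)$. Finally, $H_\varepsilon(S_\varepsilon u,T_\varepsilon v)\to H(u,v)$, as one checks on the same bases. $\square$

The next lemma is the form of the Gaussian lower bound of [18] that we need. We include a proof because the hybridization parameters are constrained to sum to 1.

**Lemma 6.** *There are numerical parameters for which the form $H$ in (3) has rank at least $\tau(A,B)$.*

*Proof.* Let $k=\tau(A,B)$. The rank of $H$ is one more than the rank of $G$ on contrasts, whatever the choice of $a_1$ and $b_1$. By Lemma 1, take disjoint treks $(P_i,Q_i)$, for $1\le i\le k$, with ends $a_i,b_i$ and tops $e_i$, where $e_1=\rho$. Put
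$$D_A=\det\big(p_{a_i}(e_j)\big),\qquad D_B=\det\big(p_{b_i}(e_j)\big).$$
These are polynomials in the free hybridization parameters.

Two hybrid edges with the same head cannot both lie on the paths $P_i$, since they have the same unique child. We may therefore evaluate $D_A$ at a boundary point where $\gamma_e=1$ on all edges of these paths. There the lineage of $a_i$ follows $P_i$ up to $e_i$. So $p_{a_i}(e_i)=1$, and for $j\ne i$ we have $p_{a_i}(e_j)=0$ unless $e_j$ is above $e_i$. After reordering, the matrix is triangular with determinant 1. Hence $D_A$ is not the zero polynomial, and likewise neither is $D_B$.

As $p_x(\rho)=1$ for all $x$, we also have $D_A=\det\big(p_{a_i-a_1}(e_j)\big)_{i,j\ge2}$, and similarly for $D_B$. By the Cauchy–Binet formula, $D_AD_B$ is the coefficient of $t_{e_2}\cdots t_{e_k}$ in
$$\det\big(G(a_i-a_1,\,b_j-b_1)\big)_{i,j\ge2}.$$
This determinant is thus a nonzero polynomial, and it is nonzero somewhere in the open parameter space. $\square$

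## 6 Trek separation for concordance factors

We can now prove the main result.

**Theorem 7.** *Let $\mathcal N$ be any binary rooted network on $X$, and let $A,B\subseteq X$ be nonempty. Under the NMSC,*
$$\operatorname{rk}(A,B)\le\tau(A,B)$$
*for all numerical parameters. Equality holds outside the zero set of a nonzero polynomial in the free hybridization parameters and the $\exp(-t_e)$.*

*In particular, for generic parameters, quartet concordance factors with one gene per taxon determine $\tau(A,B)$ for all disjoint $A,B$. With two genes per taxon they determine it for all $A,B$.*

*Proof.* The inequality is Proposition 4. Let $k=\tau(A,B)$. Since the rank is at least 1, we may assume $k\ge2$.

Let $\mathcal Z$ be the set of 4-linear forms on $\mathbb C^A\times\mathbb C^A\times\mathbb C^B\times\mathbb C^B$ that vanish on $U\times U\times V\times V$ for some complex subspaces with
$$\operatorname{codim}U+\operatorname{codim}V\le k-2.$$
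For fixed codimensions, the vanishing condition is Zariski closed in the form and the pair $(U,V)$. Grassmannians are projective, so its image in the space of forms is closed. Thus $\mathcal Z$ is Zariski closed. It is also invariant under changes of basis in $\mathbb C^A$ and $\mathbb C^B$.

Choose parameters as in Lemma 6. If $\Lambda^2H$ vanishes on $U\times U\times V\times V$, then $H$ has rank at most 1 on $U\times V$. It follows that
$$k\le\operatorname{rank}H\le1+\operatorname{codim}U+\operatorname{codim}V.$$
Hence $-\Lambda^2H\notin\mathcal Z$. By Proposition 5, closedness and invariance, $R_\varepsilon\notin\mathcal Z$ for small $\varepsilon>0$.

Fix such an $\varepsilon$, and a polynomial that vanishes on $\mathcal Z$ but not at $R_\varepsilon$. Substituting the entries of $R$ into it gives a nonzero polynomial in the hybridization parameters and the $\exp(-t_e)$. Wherever this polynomial is nonzero we have $R\notin\mathcal Z$, and so $\operatorname{rk}(A,B)\ge k$. $\square$

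The rank is computed without knowledge of the network. So any two binary networks with generic parameters and equal concordance factors have equal trek numbers, whatever their levels.

By Definition 2, $\tau(A,B)\ge k$ exactly when $\tau(A',B')=k$ for some $k$-element subsets $A'\subseteq A$ and $B'\subseteq B$. For generic parameters, $\tau(A,B)\ge2$ thus means that some entry $R(a,a',b,b')$ is nonzero. The next case is decided by cubic invariants.

**Corollary 8.** *Let $|A|=|B|=3$. Let $\Delta$ be the determinant of the $3\times3$ matrix $\big(R(a,a',b,b')\big)$, whose rows are the pairs in $A$ and whose columns are the pairs in $B$, each pair taken in a fixed order. If $\tau(A,B)\le2$, then $\Delta=0$ for all parameters. If $\tau(A,B)=3$, then $\Delta\ne0$ for generic parameters.*

*Proof.* If $\tau\le2$, Proposition 4 gives subspaces $U,V$ of which one is the whole space and the other contains a plane. The exterior product of a basis of that plane is a nonzero vector in the left or right kernel of the matrix.

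If $\tau=3$, choose parameters for which $H$ is invertible. Its matrix of $2\times2$ minors is then invertible. By Proposition 5, $\Delta\neq0$ for $R_\varepsilon$ when $\varepsilon$ is small, so $\Delta$ is a nonzero polynomial. $\square$

**Example 1.** Let $\mathcal N$ have a single cycle, with taxa $x_1,\dots,x_6$ attached in this order. For $A=\{x_1,x_2,x_3\}$ and its complement, $\kappa(A)=2$, so $\Delta=0$ wherever the hybrid node lies. For $A=\{x_1,x_3,x_5\}$ and its complement, $\kappa(A)=3$. Proposition 2 then gives $\tau=3$, so $\Delta\ne0$ generically.

## 7 Identifying cuts and cycles in networks

From here on, one gene is sampled from each taxon. Theorem 7 and Proposition 2 immediately give the following.

**Theorem 9.** *Let $\mathcal N$ be a binary network with generic parameters, and let $A|B$ be a bipartition of $X$.*

1. *$\kappa(A)=1$ if and only if $\operatorname{rk}(A,B)=1$.*
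2. *If $\mathcal N$ is stack-free, then $\kappa(A)=2$ if and only if $\operatorname{rk}(A,B)=2$.*
3. *If $\mathcal N$ is tree-child, then $\kappa(A)=\operatorname{rk}(A,B)$.*

Part 1 is the identifiability of the tree of blobs [3]. The inequality in Theorem 7 also gives a lower bound on the level of a network, with no genericity assumption.

**Corollary 10.** *Suppose $|X|\geq 2$ and every blob of $\mathcal N$ has at most $\ell$ hybrid nodes. Then some bipartition with $|A|,|B|\ge|X|/3$ satisfies $\operatorname{rk}(A,B)\le\ell+1$ for all parameters.*

*Proof.* Delete one edge entering each hybrid node. This leaves a spanning tree of maximum degree 3, which has an edge $g$ with at least a third of the taxa on each side. Any other edge joining the two sides is a deleted edge lying on a cycle with $g$, and hence in the blob of $g$. There are at most $\ell$ of these. So $\operatorname{rk}\le\tau\le\kappa\le\ell+1$. $\square$

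We next extend the cycles of level-1 networks to networks of any level. The resulting notion comes from the cactus representation of minimum cuts [8].

**Definition 5.** A **ring** of size $m\ge3$ in $\mathcal N$ is a cyclically ordered partition $K_1,\dots,K_m$ of the nodes such that:

1. each part is connected and contains a leaf;
2. exactly one edge joins $K_i$ and $K_{i+1}$, with indices taken modulo $m$;
3. no other edges join different parts.

The taxon sets $X_i$ of the parts are the **blocks** of the ring.

A part that does not contain the root has an entering ring edge. So there are two possibilities. In the first, the ring edges point away from the root's part in both directions and meet at another part, which we call the **hybrid part**. In the second, they all point the same way around the ring, and we call the root's part the hybrid part. In both cases, counting $\rho$, the hybrid part has two entering edges and every other part has one. The block of the hybrid part is the **hybrid block**.

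A cycle of a level-1 network that divides the taxa into $m\geq 3$ blocks gives a ring with the same blocks and the same hybrid block. In general, the parts of a ring may contain any number of hybrid nodes, and a ring may pass through a larger blob.

**Theorem 11.** *Let $\mathcal N$ be a stack-free binary network of any level. For generic parameters, the quartet concordance factors determine which cyclically ordered partitions $X_1,\dots,X_m$ of $X$ with $m\ge6$ are the blocks of a ring. For each such ring they determine the hybrid block.*

*Proof.* Put $Y_i=X_i\cup X_{i+1}\cup X_{i+2}$. We claim that the partition comes from a ring if and only if

(a) there is a blob $\mathcal B$ such that every $X_i$ is a union of branches of $\mathcal B$, and

(b) $\kappa(Y_i)\le2$ for all $i$.

Both conditions can be decided by Theorem 9.

The edges of a ring lie on a common cycle, and hence in one blob. Each branch of that blob lies within one part, which gives (a). Condition (b) is clear.

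Conversely, assume (a) and (b). Take a coloring that separates $Y_i$ from its complement with at most two bichromatic edges. Each side contains at least three branches, so $\mathcal B$ cannot be monochromatic. There are therefore exactly two bichromatic edges, both in $\mathcal B$.

Let $S_i$ be the set of nodes of $\mathcal B$ with the color of $Y_i$. The taxa attached to $S_i$ are exactly those of $Y_i$. Both $S_i$ and its complement in $\mathcal B$ are connected, since each of their components has at least two boundary edges in $\mathcal B$.

Call two edges of $\mathcal B$ equivalent if they lie on exactly the same cycles. The two boundary edges of $S_i$ are equivalent. The set $S_{i+1}$ splits both $S_i$ and its complement, so it has one boundary edge within each. Every cycle through these two edges therefore uses the boundary edges of $S_i$. The converse holds by symmetry. Thus the boundary edges of all the $S_i$ lie in one equivalence class.

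Deleting this class breaks a cycle through it into segments. Different segments lie in different components of what remains of $\mathcal B$, since otherwise some cycle would use only part of the class. So the class joins these components in a circle, and each $S_i$ is an arc of that circle.

Since $m\ge6$, neither $S_i\cup S_{i+1}$ nor $S_i\cup S_{i+2}$ is the whole circle. Hence $S_i\cap S_{i+2}$ and $S_i\cap S_{i+1}$ are arcs. They carry the taxa $X_{i+2}$ and $X_{i+1}\cup X_{i+2}$, respectively. Among the components that carry taxa, each block therefore occupies an interval, and consecutive blocks are adjacent. Merge the components in each interval together with everything attached to them, and assign any remaining components to a neighboring interval. This gives the required ring.

It remains to find the hybrid block. Call four taxa *resolved* if $\tau(\{a,b\},\{c,d\})=1$ for some way of pairing them. This can be decided by Theorem 7. Deleting the hybrid part arranges the other parts in a line.

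First take $a,b,c,d$ from four distinct parts of this line, in order. Let $e$ be a ring edge between the parts of $b$ and $c$, pointing toward $c$, say. Every path from $\rho$ to $c$ or $d$ contains $e$. No path from $e$ reaches $a$ or $b$. Indeed, such a path would have to leave the hybrid part, and that part either has no leaving edge or has one that is above $e$.

A trek from $\{c,d\}$ whose first path avoids $e$ has its top below $e$, so it cannot end in $\{a,b\}$. Thus $(\{e\},\emptyset)$ is a separator, and the four taxa are resolved.

Next, every node of the hybrid part can be reached within that part from one of its two entering edges. As the part is connected, some node can be reached from both. No path from this node leaves the part, by acyclicity. So some taxon $x$ of the hybrid block can be reached from both entering edges.

Take $a,b,c$ from three distinct parts of the line, in order. The two routes to $x$ extend to displayed trees containing the quartets $xa|bc$ and $ab|cx$. Two node-disjoint leaf-to-leaf paths in a displayed tree give two disjoint treks. The first tree therefore gives
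$$\tau(\{x,b\},\{a,c\})=\tau(\{x,c\},\{a,b\})=2,$$
and the second gives $\tau(\{x,a\},\{b,c\})=2$. So $\{x,a,b,c\}$ is not resolved.

Consequently, $X_j$ is the hybrid block if and only if every choice of four taxa from four distinct blocks other than $X_j$ is resolved. $\square$

Within the class of level-1 networks, [6] also identifies cycles of sizes 4 and 5. Theorem 11 needs size 6, but it requires no bound on the level, no planarity, and no assumption about anomalous quartets.

## 8 Further results on ancestry proportions

The number $p_x(e)$ is the expected fraction of the genes of $x$ that descend from the population $e$. We show that such proportions can be identified even when much of the network cannot.

### 8.1 One-sided separators

**Theorem 12.** *Let $A,B$ be disjoint. Suppose that $(C,\emptyset)$ is a separator of $A$ and $B$ with $|C|=\tau(A,B)\ge2$. Then, for generic parameters and all $u\in\mathbb R^A$,*
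$$R(u,a,b,b')=0\ \text{ for all }a\in A,\ b,b'\in B\quad\Longleftrightarrow\quad p_u(c)=0\ \text{ for all }c\in C.$$

*Proof.* Let $U_0$ and $U_1$ be the spaces defined by the left and right conditions, respectively.

Take $u\in U_1$. By (1) and induction, $p_u$ vanishes outside $E_A$, and hence on $E_B$. Here $E_B$ consists of $B$ and all edges above it. Choose an upward order in which $E_B$ comes last, and let $e$ be the first edge of $E_B$. Lemma 3 applies, because $p_b(g)=0$ for $b\in B$ and $g<e$. By (1) and (2), for every $f\ge e$,
$$(u^e)_f=p_u(f)-\gamma_f\sum_{g\text{ child of }f,\ g\in E_B}p_u(g)=0.$$
So $u^e=0$, and $u\in U_0$.

Thus $U_1\subseteq U_0$, and $\operatorname{codim}U_1\le|C|$. The codimension of $U_0$ is the rank of a matrix with polynomial entries. It therefore suffices to find one parameter choice with $\operatorname{codim}U_0\ge|C|$.

Choose $H$ as in Lemma 6, so that $\operatorname{rank}H\ge|C|\ge2$. If $H(u,\cdot)\ne0$, then some $H(u',\cdot)$ is linearly independent of it, and $\Lambda^2H(u,u',\cdot,\cdot)\ne0$. So the corresponding matrix for $\Lambda^2H$ has rank at least $|C|$. By Proposition 5, so does the matrix for $R_\varepsilon$ when $\varepsilon$ is small. $\square$

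**Example 2.** Under the hypotheses of Theorem 12, let $C=\{c_1,\dots,c_k\}$ and $A=\{x,s_1,\dots,s_k\}$. Suppose the lineage of $s_i$ always passes through $c_i$ and through no other edge of $C$. Then the linear system
$$R(x,a,b,b')=\sum_{i=1}^kw_i\,R(s_i,a,b,b'),\qquad a\in A,\quad b,b'\in B,$$
has the unique solution $w_i=p_x(c_i)$. This is an exact counterpart, for gene tree topologies, of the equations used by qpAdm [9].

### 8.2 Networks with an outgroup

Assume now that a known taxon $o$, the *outgroup*, is a child of the root.

For $Y\subseteq X\smallsetminus\{o\}$ with $|Y|\ge2$, let $e(Y)$ be the lowest edge lying on all paths from $\rho$ to $Y$. Its head is the most recent common ancestor of $Y$ in the sense of [6]. By Menger's theorem, $e(Y)$ has two children, from which edge-disjoint paths lead to $Y$. Extending one of these paths up to $\rho$ gives the following observation.

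$(*)$ *If a path $Q$ leads from a child of $e(Y)$ to a taxon $b\notin Y$, then there are two disjoint treks from $Y$ to $\{b,o\}$ whose second paths are $Q$ and $(\rho,o)$.*

**Definition 6.** A **probe** consists of a nonempty set $Z\subseteq X\smallsetminus\{o\}$ and distinct taxa $y,z\notin Z\cup\{o\}$ such that
$$\tau(\{y,z\},Z\cup\{o\})=1,\qquad\tau(Z,\{y,o\})=2,\qquad\tau\big(Z\cup\{y\},\,X\smallsetminus(Z\cup\{y\})\big)=2.$$
The edge $e(\{y,z\})$ is then said to be **probed**.

For example, suppose leaves $x_1,x_2,x_3,x_4$ are children of four consecutive tree nodes on a directed path. Then $(\{x_1,x_2\},x_3,x_4)$ probes the edge between the middle two nodes. By Theorem 7, for generic parameters, the probes can be recognized from the concordance factors.

**Lemma 13.** *Let $(Z,y,z)$ probe the edge $e$. No taxon of $Z\cup\{o\}$ is below $e$. For $x,x'\in Z$ and any taxon $w\notin Z\cup\{o\}$,*
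$$R(x,x',w,o)=p_w(e)\,R(x,x',y,o).$$

*Proof.* The outgroup is not below $e$. If a taxon of $Z$ were below $e$, then $(*)$ would contradict the first condition of Definition 6.

The second condition gives $|Z|\ge2$, so let $f=e(Z)$. We claim that every path from $f$ to a taxon outside $Z$ contains $e$. Suppose that one avoids $e$. Since $f$ is neither $e$ nor below $e$, this path extends up to $\rho$ while still avoiding $e$. It therefore does not end at $y$, and it does not meet any path from $e$ to $z$.

By $(*)$, this path yields two disjoint treks from $Z$. Their first paths contain neither $e$ nor an edge below $e$. Adding a trek from $y$ to $z$ with top $e$ gives three disjoint treks, contrary to the third condition. This proves the claim.

Now condition on whether the route of $w$ contains $e$. If it does, the lineage of $w$ meets none of the other three before entering $e$. The conditional value of $R$ is then $R(x,x',e,o)$, which equals $R(x,x',y,o)$.

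If it does not, then by the claim the route of $w$ meets no path from $f$ to $Z$. Neither does the route of $o$. So the lineages of $x$ and $x'$ either coalesce with each other below $f$, or both enter $f$ and are exchangeable from then on. In either case the conditional value is zero. $\square$

The resulting ratio for $p_w(e)$ is analogous to the $f_4$-ratio of [12].

Let $\mathcal F$ consist of $\rho$ and any collection of pendant and probed edges. For $g,e\in\mathcal F$, let $q(g,e)$ be the probability that $e$ is the first edge of $\mathcal F$ entered by a lineage after it leaves $g$, with $q(\rho,e)=0$. Thus $q(g,e)>0$ exactly when $e$ contributes genes to $g$ along a path with no intermediate edge in $\mathcal F$.

**Theorem 14.** *Let $\mathcal N$ be any binary network with a known outgroup. For generic parameters, the quartet concordance factors determine the probes, which probes have the same edge, and the matrix $q$ for every such set $\mathcal F$.*

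*Proof.* Consider a probe $(Z,y,z)$ of an edge $e$. By Theorem 7 and the second condition of Definition 6, $R(x,x',y,o)\ne0$ for some $x,x'\in Z$. Lemma 13 then determines $p_w(e)$ for every taxon $w$.

Fix one probe for each probed edge under consideration. For probed edges $g=e(\{y,z\})$ and $e$, the number
$$\mu(g,e)=\min\big(p_y(e),p_z(e)\big)$$
is now known. If $e$ is not below $g$, then $\mu(g,e)=p_g(e)$.

If $e$ is below $g$, then $\mu(g,e)<1$ by the definition of $e(\{y,z\})$. If in addition $\mu(g,e)>0$, then every path from $\rho$ to $e$ continues to $y$, and so contains $g$. In that case $\mu(e,g)=1$.

It follows that $e=g$ exactly when $\mu(g,e)=\mu(e,g)=1$. It also follows that $p_g(e)=\mu(g,e)$ when $\mu(g,e)\ge\mu(e,g)$, and $p_g(e)=0$ otherwise.

Hence the matrix $\Pi=(p_g(e))_{g,e\in\mathcal F}$ is determined, its remaining entries being trivial. In an upward order it is triangular with unit diagonal. Conditioning on the first edge of $\mathcal F$ entered gives $\Pi=I+q\Pi$. Therefore $q=I-\Pi^{-1}$. $\square$

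With dense enough taxon sampling, this determines the displayed trees of a tree-child network of any level, even if the competing network is not tree-child.

**Corollary 15.** *Let $\mathcal N_0$ be a tree-child network on $X_0$ with outgroup $o$. Form $\mathcal N$ by subdividing each non-pendant tree edge other than $\rho$ with four nodes, and attaching a new taxon to each. Let $\mathcal N'$ be any binary network on the taxa of $\mathcal N$ with outgroup $o$. Suppose $\mathcal N$ and $\mathcal N'$ have generic parameters and the same quartet concordance factors. Then they display the same rooted trees on $X_0$, with the same probabilities.*

*Proof.* In $\mathcal N$, let $\mathcal F$ consist of $\rho$, the taxa of $X_0$, and the probed middle edge of each subdivided edge. By Theorem 14, the same probes define a set $\mathcal F$ in $\mathcal N'$ with the same matrix $q$.

Since $\mathcal N_0$ is tree-child, each $e\in\mathcal F$ has $q(g,e)>0$ for at most two edges $g$, and at most one of these has $q(g,e)<1$.

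In either network, choose an entering edge at each hybrid node independently at random. For $g\in\mathcal F\smallsetminus\{\rho\}$, let $\phi(g)$ be the first edge of $\mathcal F$ above $g$ along the chosen edges. It has distribution $q(g,\cdot)$. It depends only on the choices at nodes that can be reached upward from $g$ without entering another edge of $\mathcal F$.

If these sets of nodes intersect for $g\ne g'$, then some $e$ has both $q(g,e)>0$ and $q(g',e)>0$. One of $\phi(g)$ and $\phi(g')$ is then constant. The nonconstant variables $\phi(g)$ therefore depend on disjoint sets of choices, and are independent. So the map $\phi$ has the same distribution in both networks.

Finally, every edge has at most two preimages under $\phi$. Hence $\phi$ determines the displayed tree on $X_0$. $\square$

## References

1. E. S. Allman, C. Ané, H. Baños, J. A. Rhodes. Beyond level-1: identifiability of a class of galled tree-child networks. arXiv:2504.21116, 2025.
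2. E. S. Allman, H. Baños, M. Garrote-López, J. A. Rhodes. Identifiability of level-1 species networks from gene tree quartets. *Bull. Math. Biol.* 86, 2024.
3. E. S. Allman, H. Baños, J. D. Mitchell, J. A. Rhodes. The tree of blobs of a species network: identifiability under the coalescent. *J. Math. Biol.* 86, 2023.
4. E. S. Allman, H. Baños, J. A. Rhodes. NANUQ: a method for inferring species networks from gene trees under the coalescent model. *Algorithms Mol. Biol.* 14, 2019.
5. C. Ané, J. Fogg, E. S. Allman, H. Baños, J. A. Rhodes. Anomalous networks under the multispecies coalescent: theory and prevalence. *J. Math. Biol.* 88, 2024.
6. H. Baños. Identifying species network features from gene tree quartets under the coalescent model. *Bull. Math. Biol.* 81, 2019. arXiv:1711.10545.
7. J. Cummings, M. Curiel, B. Currie, B. Kagy, U. Ranasinghe, J. A. Rhodes. Identifiability of phylogenetic networks and quintet concordance factors. arXiv:2608.03544, 2026.
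8. E. A. Dinits, A. V. Karzanov, M. V. Lomonosov. On the structure of a family of minimal weighted cuts in a graph. In *Studies in Discrete Optimization*, Nauka, 1976.
9. W. Haak et al. Massive migration from the steppe was a source for Indo-European languages in Europe. *Nature* 522, 2015.
10. N. Holtgrefe, E. S. Allman, H. Baños, L. van Iersel, V. Moulton, J. A. Rhodes, K. Wicke. Distinguishing phylogenetic level-2 networks with quartets and inter-taxon quartet distances. *Bull. Math. Biol.* 87, 2025.
11. C. Meng, L. S. Kubatko. Detecting hybrid speciation in the presence of incomplete lineage sorting using gene tree incongruence: a model. *Theor. Popul. Biol.* 75, 2009.
12. N. Patterson et al. Ancient admixture in human history. *Genetics* 192, 2012.
13. D. Reich et al. Reconstructing Native American population history. *Nature* 488, 2012.
14. J. A. Rhodes, H. Baños, J. Xu, C. Ané. Identifying circular orders for blobs in phylogenetic networks. *Adv. Appl. Math.* 163, 2025.
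15. W. Sawin, T. Tao. Notes on the "slice rank" of tensors. *What's new* (blog), 2016.
16. C. Solís-Lemus. Evolving view on phylogenetic networks. arXiv:2611.04149, 2026.
17. C. Solís-Lemus, C. Ané. Inferring phylogenetic networks with maximum pseudolikelihood under incomplete lineage sorting. *PLoS Genet.* 12, 2016.
18. S. Sullivant, K. Talaska, J. Draisma. Trek separation for Gaussian graphical models. *Ann. Statist.* 38, 2010.
19. Y. Yu, J. H. Degnan, L. Nakhleh. The probability of a gene tree topology within a phylogenetic network with applications to hybridization detection. *PLoS Genet.* 8, 2012.
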